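# An Exact Drift Threshold for Primal-Dual Learning in Slowly Non-Stationary Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a constrained Markov decision process may drift before natural policy gradient with a Lagrange multiplier loses the constraint. At step size $\eta$ and entropy temperature $\beta$, the policy forgets past gradients with half-life $H=\ln 2/(\eta\beta)$. Suppose that costs and transitions drift at speed $\nu$, that some policy is feasible with margin $\xi$ at each instant, and that the cost critic has delay $\tau$ and error $\varepsilon$. The threshold is $\nu(H+\tau)+2\varepsilon=\xi$. Below it, dual ascent and its PID variants keep the multipliers and the cumulative violation bounded for all time, on every finite problem, for any number of constraints and any dual step size. Above it they can violate the constraint at a linear rate, and for one constraint the worst rate is exactly the excess over the threshold. When violations are counted without cancellation, the same threshold binds *every* multiplier rule: above it, even a multiplier chosen with knowledge of the future must grow exponentially, and we compute the optimal exponent. With exact critics and no entropy, the multiplier must in the worst case double each time the environment drifts by one margin, however slow the drift. The results are global and are stated for the continuous-time learner. The lower bounds also hold for the recursion at every step size, and the guarantee for dual ascent holds at small step sizes.

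## 1 Introduction

A constrained Markov decision process (CMDP) asks for the best policy whose expected costs stay within given budgets (Altman, 1999). Lagrangian learners attach a price to each budget. They improve the policy against the priced reward and raise a price when its budget is overspent. Natural policy gradient with dual ascent is the best understood method of this kind (Ding et al., 2020), and in a fixed environment its entropy-regularized version converges in the last iterate (Ding et al., 2023; Müller et al., 2024).

In applications such as budget pacing the environment never stops moving. Baelde (2026) asked whether the loop then remains stable, and how the answer depends on the learning rates. That paper separates the constraint *estimate* used by the policy from the constraint *measurement* used by the multiplier. On a linear-quadratic reduction at the saddle point, it shows that a periodic mismatch between the two causes a resonance. Aligning the signals or slowing the dual update removes the resonance. General CMDPs are left outside its scope.

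We answer the question for natural policy gradient on arbitrary finite CMDPs, taking stability to mean bounded multipliers and bounded cumulative violation. Neither aligned signals nor a slow dual update guarantees it. The deciding quantity is the memory of the policy, and the condition is

$$
\underbrace{\frac{\ln 2}{\eta\beta}}_{\text{half-life of the policy}}+\underbrace{\tau}_{\text{delay of the critic}}\;<\;\underbrace{\frac{\xi-2\varepsilon}{\nu}}_{\text{time to use up the margin}} . \tag{1}
$$

The mechanism is as follows. The logits of a softmax policy are a sum of past cost gradients, weighted by the past multipliers. If the cost of an action is its distance to a moving target, the policy concentrates at the weighted median of the target's past positions. It is feasible only if half of the total weight is recent. So either forgetting halves the old weight before the margin is used up, or the multiplier grows to make up the difference. We show that this example is the worst case among all CMDPs.

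- **(R1) The threshold for dual ascent** (Theorem 1). Under (1), the violation accumulated over any time interval is bounded by a constant. No policy needs to be feasible at all times, and the rewards may vary arbitrarily. For one constraint, the worst-case long-run violation per unit time is exactly $[\nu(H+\tau)+2\varepsilon-\xi]_+$, whatever the dual step size and PID gains.
- **(R2) The doubling law for arbitrary multipliers** (Theorem 2). Put $\ell=(\xi-2\varepsilon)/\nu-\tau$ and suppose $\ell>0$. The smallest exponential growth rate of the multiplier that achieves sublinear violation without cancellation is, in the worst case, exactly $[\ln 2/\ell-\eta\beta]_+$. A proportional rule approaches this rate, and knowledge of the future does not improve on it.
- **(R3) No drift is slow enough without entropy** (Corollary 1). On one fixed cycle of one-state problems with exact critics, unregularized natural policy gradient violates the long-run constraint at every speed of traversal and for every multiplier of subexponential growth.

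These are worst-case statements about tabular softmax policies. The critic is described by a delay and a deterministic error bound, so exploration and sampling noise are not treated.

## 2 Related work

Besides Baelde (2026), the closest results concern non-stationary CMDPs with a margin at each instant. Ding and Lavaei (2023) restart the policy periodically and obtain regret and violation $\tilde O(B^{1/3}T^{2/3})$ in the tabular case, where $B$ is a variation budget. Wei et al. (2023) combine restarts with a tightened constraint and obtain zero cumulative violation over long enough horizons. Both papers handle exploration, which we do not. They give sufficient conditions for algorithms designed around the drift. We study the standard algorithm, without restarts, tightening or a cap on the multiplier, under drift that persists forever. To our knowledge, neither its exact threshold nor a lower bound over all multiplier rules was known.

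In online convex optimization, Chen et al. (2017) bound the multipliers of a Euclidean method when one point is feasible at all times, with a margin larger than the one-step variation. Hamoud et al. (2025) obtain zero violation under slowly changing convex constraints. Castiglioni et al. (2024) and Bernasconi et al. (2024) show that low regret on every interval keeps multipliers bounded where ordinary regret does not suffice. Our Proposition 2 uses that mechanism. Stooke et al. (2020) improve the loop from the dual side by PID control, and Theorem 2 limits what any change on that side can achieve.

The inertia of learners that accumulate gradients is well known in games. It underlies the exponentially lengthening cycles of Shapley (1964) and the lower bounds of Cai et al. (2024) and Anagnostides et al. (2026). Wang et al. (2026) adapt the entropy coefficient to drift in unconstrained problems. The constrained case differs because the multiplier can reweight the past at will, so a lower bound has to defeat every weighting.

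Our upper bounds start from standard tools: the performance difference identity (Kakade and Langford, 2002), an occupancy-weighted logarithmic potential (Even-Dar et al., 2009; Agarwal et al., 2021), the continuous-time regret identity (Kwon and Mertikopoulos, 2017), and a quadratic drift argument (Yu et al., 2017). Zuo et al. (2026) compare exponentially discounted iterates with a comparator frozen at the final time. We freeze it at the median of the weights, which gives the sharp constant.

## 3 Setup

For vectors in $\mathbb R^K$, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ the Euclidean norm. The letter $c$ denotes a positive constant that does not depend on time and may change from line to line. The upper density of a set $E$ of times is $\limsup_T T^{-1}\mathrm{Leb}(E\cap[0,T])$.

### 3.1 Non-stationary constrained MDP

The state and action sets $\mathcal S,\mathcal A$ are finite and $\gamma\in[0,1)$. At each time $t\in\mathbb R$ the environment has a kernel $P_t$, an initial law $\rho_t$, a reward $R_t$ and costs $C_{t,1},\dots,C_{t,K}$. Budgets are absorbed into the costs, and $\|C_{t,i}\|_\infty\le M$. Let $d_t^\pi$ be the normalized discounted occupancy measure of a policy $\pi$ in the environment frozen at $t$, and set

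$$
J_t(\pi)=\langle d_t^\pi,R_t\rangle,\qquad g_{t,i}(\pi)=\langle d_t^\pi,C_{t,i}\rangle .
$$

The constraint is $g_t(\pi)\le0$. We write $Q^\pi_{t,i}$, $V^\pi_{t,i}$ and $A^\pi_{t,i}$ for the usual unnormalized action value, value and advantage of cost $i$.

**Assumption 1 (Slow drift).** There is $\nu>0$ such that, for all $t,u,i$,

$$
\|C_{t,i}-C_{u,i}\|_\infty+M\|\rho_t-\rho_u\|_1+\frac{\gamma M}{1-\gamma}\max_{x,a}\|P_t(\cdot|x,a)-P_u(\cdot|x,a)\|_1\le\nu|t-u| .
$$

**Assumption 2 (Instantaneous margin).** There is $\xi>0$ such that, at each $t$, some policy $\bar\pi_t$ has $g_{t,i}(\bar\pi_t)\le-\xi$ for all $i$.

### 3.2 The learner and its two signals

The policy is $\pi_t(a|x)\propto e^{\theta_t(x,a)}$. It follows the natural policy gradient flow with step size $\eta>0$ and temperature $\beta\ge0$:

$$
\dot\theta_t=\eta\Big(\hat Q_{t,0}-\sum_{i=1}^K\lambda_{t,i}\hat Q_{t,i}-\beta\theta_t\Big),\qquad\theta_0=0 . \tag{2}
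$$

This is the continuous-time form of the update of Cen et al. (2022), applied to the Lagrangian. Here $\hat Q_{t,0}$ is the reward critic and $\hat Q_{t,1},\dots,\hat Q_{t,K}$ are the cost critics. The multiplier is fed by the measurement $g_t:=g_t(\pi_t)$. All signals are measurable, and our statements apply to every solution.

**Assumption 3 (Lagging critic).** There are $G,\tau,\varepsilon\ge0$ such that $\|\hat Q_{t,0}\|_\infty\le G$ and $\|\hat Q_{t,i}-Q^{\pi_t}_{t-\tau,i}\|_\infty\le\varepsilon$ for $1\le i\le K$.

The reward critic is otherwise arbitrary, and it may include future entropy bonuses. The case $\tau=\varepsilon=0$ is the coherent case of Baelde (2026). An *instance* is an environment and a critic satisfying Assumptions 1–3. Worst cases are taken at fixed $(\nu,\xi,\tau,\varepsilon,\eta,\beta)$, over all finite $\mathcal S$, $\mathcal A$, $M$ and $G$.

### 3.3 Multiplier rules and timescales

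A *multiplier path* is any measurable, locally bounded $\lambda:[0,\infty)\to\mathbb R_+^K$. The *backlog* is the largest violation accumulated over an interval ending at $t$:

$$
q_{t,i}=\max_{0\le s\le t}\int_s^t g_{u,i}\,du . \tag{3}
$$

Projected dual ascent with step size $\alpha$, started at zero, is $\lambda_t=\alpha q_t$.

**Definition 1 (Integral rule).** A multiplier path follows an integral rule with parameters $\alpha>0$ and $b\ge0$ if $|\lambda_t-\alpha q_t|\le b$ for all $t$.

Since $g_t$ is bounded, this class allows any initial multiplier, a proportional term, a bounded derivative term, and a measurement that is delayed or averaged over a fixed window.

The results are expressed through

$$
\sigma=\eta\beta,\qquad H=\frac{\ln2}{\sigma},\qquad \ell=\frac{\xi-2\varepsilon}{\nu}-\tau,\qquad \Delta=\nu(H-\ell)=\nu(H+\tau)+2\varepsilon-\xi, \tag{4}
$$

with $H=\infty$ when $\beta=0$. Condition (1) reads $\Delta<0$.

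## 4 The integrating loop

A policy that has margin $\xi$ at one instant remains a useful comparator for a time $\ell$ on either side. The following inequality records this fact, and it holds whatever produces the multiplier.

**Lemma 1 (Memory inequality).** On every instance, for every multiplier path, every $t\ge0$ and every $u\in\mathbb R$,

$$
\int_0^te^{-\sigma(t-s)}\Big[\lambda_s\cdot g_s+\nu|\lambda_s|\big(\ell-|s-u|\big)\Big]ds\le\frac{\ln|\mathcal A|}{\eta}+2G\int_0^te^{-\sigma s}ds . \tag{5}
$$

A large multiplier produced by an integral rule changes little, in relative terms, over the memory of the policy. The weights in (5) are then nearly exponential. Their median age is $H$, and their mean absolute deviation from that median is also $H$. The deviation gives the upper bound below, and the median gives the lower bound.

**Theorem 1 (Drift threshold).** Let $\beta>0$, and fix $\alpha>0$ and $b\ge0$.

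(i) On every instance, every integral rule with parameters $(\alpha,b)$ satisfies

$$
\sup_t\|q_t\|<\infty\ \text{ if }\Delta<0,\qquad \|q_T\|\le\sqrt K\,\Delta\,T+O(\sqrt T)\ \text{ if }\Delta\ge0 .
$$

(ii) For every $\delta>0$ there is a periodic instance with one state and one constraint on which every such rule satisfies

$$
\liminf_{T\to\infty}\frac1T\int_0^Tg_t\,dt\ge\Delta-\delta .
$$

In particular, for $K=1$ the worst case of $\limsup_T q_T/T$ is exactly $[\Delta]_+$.

The proofs are in Appendices A.1, A.2 and A.5. Below the threshold the loop may still oscillate, but no oscillation can make the multiplier diverge or break the long-run budget. Above it the multiplier diverges linearly on the instance of (ii), even with exact critics and an arbitrarily slow dual update.

## 5 The unrestricted multiplier

One could hope that a better dual controller escapes Theorem 1, since a large enough multiplier overrides everything the policy has learned. But the override enters the logits and must itself be overridden later. Three actions are enough to see this.

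**Example 1.** Take one state, zero reward, exact critics, $\beta=0$, and costs $\frac14+\cos(\nu t-2\pi a/3)$ for $a=1,2,3$. The margin is $1/4$. Suppose that $g_t\le0$ for all $t\ge t_0$, and put $I(t)=\int_{t_0}^t\lambda_s\,ds$.

Center the logits so that they sum to zero. Then $\Phi=\ln\big(\frac13\sum_ae^{\theta(a)}\big)$ satisfies $0\le\Phi\le\max_a\theta(a)$ and $\dot\Phi=\eta\lambda_t(\frac14-g_t)$. So the largest logit is at least $\eta I(t)/4$, and it exceeds the smallest by at least $3\eta I(t)/8$.

Within one period the trailing action has cost $-3/4$ while the other two have cost $3/4$. Feasibility then requires it to have the largest logit. Differences of logits move at speed at most $\sqrt3\,\eta\lambda_t$, so

$$
I(t+2\pi/\nu)\ge(1+\sqrt3/8)\,I(t).
$$

No fixed policy is feasible for a whole period, so $I$ becomes positive. It then grows by more than 20% per cycle, however long the cycle is.

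The next theorem gives the exact rate. Define the violation without cancellation and the growth exponent by

$$
\mathcal V_T=\int_0^T\big|[g_t]_+\big|\,dt,\qquad \chi_T=\frac1T\ln\Big(1+\int_0^T|\lambda_t|\,dt\Big).
$$

**Theorem 2 (Doubling law).** Let $\beta\ge0$ and $\ell>0$, and put $\chi^\star=\ln2/\ell-\sigma$.

(i) Let $\chi\ge0$ satisfy $\chi>\chi^\star$. On every instance and for every $k>0$, the proportional rule $\lambda_t=k(1+t)^2e^{\chi t}[g_t]_+$ satisfies

$$
\int_n^{n+1}|\lambda_t|\,dt\le c\,e^{\chi n}\quad(n\ge0),\qquad \mathcal V_\infty\le c/k,
$$

where $c$ does not depend on $k$.

(ii) For every $\delta>0$ there is a periodic instance with one state and one constraint on which every multiplier path has the following properties.

- (a) If $\mathcal V_T=o(T)$, then $\liminf_T\chi_T\ge\chi^\star-\delta$.
- (b) If $\chi_T\to0$, then the times with $g_t\le0$ have upper density at most $\ell/H+\delta$. If moreover $\beta>0$, then $\liminf_T\frac1T\int_0^Tg_t\,dt\ge\nu(H/2-\ell)-\delta$.

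The proofs are in Appendices A.3 to A.5. The exponent $\chi^\star$ has the sign of $\Delta$, so the two theorems have the same threshold. Below it one may take $\chi=0$: the total violation over an infinite horizon is then as small as desired, with multipliers bounded on average. Above it, on the instance of (ii), every multiplier of subexponential growth leaves the policy infeasible for a positive fraction of the time.

**Corollary 1 (No safe speed without entropy).** There is a cycle of one-state CMDPs with finitely many actions, fixed rewards in $[0,1]$, one cost in $[-1,1]$ and a margin $\xi>0$ with the following property. Let $\beta=0$ and let the critics be exact. For every constant speed of traversal, every $\eta>0$ and every multiplier path with $\chi_T\to0$, the feasible times have upper density at most $0.01$, and

$$
\liminf_{T\to\infty}\frac1T\int_0^Tg_t\,dt\ge\xi .
$$

## 6 Algorithmic consequences

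The first prescription is to choose the temperature so that (1) holds. When the drift is slow and the critics are accurate, this costs little return. Let $J_t^\star$ be the optimal constrained return at time $t$.

**Proposition 1 (Return below the threshold).** Suppose that the reward and its critic satisfy the bounds imposed on the costs and their critics. If $\Delta<0$, then dual ascent $\lambda=\alpha q$ satisfies, for every $\alpha>0$ and every $K$,

$$
\limsup_{T\to\infty}\frac1T\int_0^T\big(J_t^\star-J_t(\pi_t)\big)dt\le\beta\ln|\mathcal A|+\Big(1+\frac{2M}{\xi}\Big)\big(\nu(H+\tau)+2\varepsilon\big).
$$

With exact critics and small $\nu$, optimizing over $\beta$ gives a loss of order $\sqrt{M\nu\ln|\mathcal A|/(\eta\xi)}$ per unit time, together with bounded cumulative violation.

The second prescription applies when $\nu$ is unknown. The half-life can be removed from (1) by letting the temperature rise with the price. This keeps the logits bounded, in the spirit of fixed share (Herbster and Warmuth, 1998).

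**Proposition 2 (Price-dependent temperature).** Replace $\beta$ in (2) by $\beta_t=\beta+\kappa|\lambda_t|$, where $\beta,\kappa>0$. If $\nu\tau+2\varepsilon+\kappa\ln|\mathcal A|<\xi$, then every integral rule has bounded backlog on every instance.

With exact critics this condition does not involve the drift speed.

Finally, the threshold is not an artifact of continuous time. Consider the recursion

$$
\theta_{n+1}=e^{-\eta\beta}\theta_n+\eta\Big(\hat Q_{n,0}-\sum_i\lambda_{n,i}\hat Q_{n,i}\Big),\qquad\theta_0=0 . \tag{6}
$$

**Proposition 3 (The recursion).**

(i) Theorem 1(ii), Theorem 2(ii) and, at all sufficiently small speeds, Corollary 1 hold for (6) at every $\eta>0$, with sums in place of integrals.

(ii) Fix $\beta,r,\delta>0$ and $K,|\mathcal A|,M,G,\gamma$. There are $\eta_0,c>0$ such that, whenever $\eta\le\eta_0$, $0<\alpha\le r\eta$ and $\Delta\le-\delta$, the iteration $\lambda_{n+1}=[\lambda_n+\alpha g_n]_+$ with $\lambda_0=0$ satisfies $|\lambda_n|\le c$ for all $n$. The violation accumulated over any interval is then at most $c/\alpha$.

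The proofs are in Appendices A.6 and A.7.

## 7 Conclusion

In the worst case, a Lagrangian softmax learner can follow a drifting constraint when the half-life of its policy plus the delay of its critic is shorter than the time the drift needs to use up the margin, and it cannot when that sum is longer. The dual step size and the PID gains do not enter the comparison.

Two questions remain open. The first concerns arbitrary multipliers when slack at one time may offset violation at another. Dual ascent succeeds if $H<\ell$, and all subexponential multipliers can fail if $H>2\ell$. For this combination of criterion and rule class we have not closed the factor of two. The second concerns small problems. The instances that approach the constant $\ln2$ have many actions and a cost range much larger than the margin. Example 1 shows that exponential growth already occurs with three actions, but we do not know the exact threshold at a fixed number of actions.

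## A Deferred proofs

We extend $\lambda_t$ and $q_t$ by zero to negative times, together with their products with $g_t$. Define

$$
\Lambda(t)=\int_0^te^{\sigma s}|\lambda_s|\,ds,
$$

which vanishes for $t\le0$. When $\sigma>0$, $W$ denotes an exponential random variable of rate $\sigma$. It satisfies $\mathbb E|W-H|=H-1/\sigma+2e^{-\sigma H}/\sigma=H$.

### A.1 The memory inequality

*Proof of Lemma 1.* Let $\hat A_{t,i}(x,a)=\hat Q_{t,i}(x,a)-\sum_{a'}\pi_t(a'|x)\hat Q_{t,i}(x,a')$ and $Z_t=\hat A_{t,0}-\sum_{i\ge1}\lambda_{t,i}\hat A_{t,i}$. Fix a distribution $d$ on $\mathcal S\times\mathcal A$ and put $U(t)=-\langle d,\ln\pi_t\rangle\ge0$.

At each state, $\theta_t$ minus its mean under $\pi_t$ equals $\ln\pi_t+\mathcal H_t$, where $\mathcal H_t\le\ln|\mathcal A|$ is the entropy of $\pi_t$ at that state. Hence (2) gives

$$
\dot U=-\eta\langle d,Z_t\rangle+\eta\beta\big(\langle d,\mathcal H_t\rangle-U\big)\le-\eta\langle d,Z_t\rangle+\eta\beta\big(\ln|\mathcal A|-U\big). \tag{7}
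$$

Since $U(0)=\ln|\mathcal A|$ and $U(t)\ge0$, integration gives

$$
\int_0^te^{-\sigma(t-s)}\langle d,Z_s\rangle\,ds\le\frac{\ln|\mathcal A|}{\eta}. \tag{8}
$$

Next fix policies $\pi,\pi'$ and write $V=V^\pi_{t,i}$. We have $A^\pi_{t,i}=C_{t,i}+\gamma P_tV-V$ and $g_{t,i}(\pi)=(1-\gamma)\rho_t\cdot V$. The flow equation of the occupancy measure gives $\langle d_u^{\pi'},\gamma P_uV-V\rangle=-(1-\gamma)\rho_u\cdot V$. Therefore

$$
\langle d_u^{\pi'},A^\pi_{t,i}\rangle-g_{u,i}(\pi')+g_{t,i}(\pi)=\big\langle d_u^{\pi'},C_{t,i}-C_{u,i}+\gamma(P_t-P_u)V\big\rangle+(1-\gamma)(\rho_t-\rho_u)\cdot V .
$$

Since $\|V\|_\infty\le M/(1-\gamma)$, Assumption 1 bounds the right side in absolute value by $\nu|t-u|$. Taking $\pi'=\pi$ also shows that $|g_{t,i}(\pi)-g_{u,i}(\pi)|\le\nu|t-u|$.

Apply the first bound at the times $s-\tau$ and $u-\tau$ with $\pi=\pi_s$. Use the second to replace $g_{s-\tau,i}(\pi_s)$ by $g_{s,i}$. Since $\|\hat A_{s,i}-A^{\pi_s}_{s-\tau,i}\|_\infty\le2\varepsilon$, we obtain

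$$
\big|\langle d_{u-\tau}^{\pi'},\hat A_{s,i}\rangle-g_{u-\tau,i}(\pi')+g_{s,i}\big|\le\nu|s-u|+\nu\tau+2\varepsilon . \tag{9}
$$

For $\pi'=\bar\pi_{u-\tau}$ and $d=d^{\pi'}_{u-\tau}$, this yields

$$
\langle d,Z_s\rangle\ge-2G+\lambda_s\cdot g_s+\nu|\lambda_s|\big(\ell-|s-u|\big). \tag{10}
$$

Substituting (10) into (8) proves (5). ∎

### A.2 The upper bound for integral rules

*Proof of Theorem 1(i).* Each $q_{t,i}$ is $M$-Lipschitz and has derivative $g_{t,i}$ where it is positive. So $\frac{d}{dt}\|q_t\|^2=2q_t\cdot g_t$ almost everywhere.

Multiply (5) by $\sigma$ and take $u=t-H$:

$$
\mathbb E[\lambda_{t-W}\cdot g_{t-W}]\le\beta\ln|\mathcal A|+2G+\nu\,\mathbb E\big[|\lambda_{t-W}|\,(|W-H|-\ell)\big].
$$

By Definition 1, $|\lambda_{t-W}|$ differs from $\alpha|q_t|$ by at most $b+\alpha KMW$. Likewise $\lambda_s\cdot g_s$ differs from $\alpha q_s\cdot g_s$ by at most $bM$. Since $\nu\,\mathbb E(|W-H|-\ell)=\Delta$, the function $E(t)=\mathbb E\|q_{t-W}\|^2$ satisfies

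$$
\dot E(t)=2\,\mathbb E[q_{t-W}\cdot g_{t-W}]\le c+2\Delta|q_t|,\qquad E(0)=0 .
$$

Minkowski's inequality gives $\big|\sqrt{E(t)}-\|q_t\|\big|\le\sqrt{2K}\,M/\sigma$.

If $\Delta<0$, then $|q_t|\ge\|q_t\|$ gives $\dot E\le c-2|\Delta|\sqrt E$. So $E$ is bounded, and hence so is $q$.

If $\Delta\ge0$, then $|q_t|\le\sqrt K\|q_t\|$ gives $\dot E\le c+2\sqrt K\Delta\sqrt E$. With this $c$, the function $f(t)=\sqrt K\Delta t+\sqrt{c(t+1)}$ satisfies $(f^2)'\ge c+2\sqrt K\Delta f$ and $f(0)>0$. By comparison, $\sqrt E\le f$. ∎

### A.3 The upper bound for proportional rules

The multiplier may now vary abruptly, so the weights in (5) need not be close to exponential. We apply (5) at the median of the actual weights, and then average over all levels of $\Lambda$.

*Proof of Theorem 2(i).* Let $\mu=\sigma+\chi$, so that $\mu\ge\sigma$ and $\mu\ell>\ln2$. Choose $\delta>0$ with $\mu(\ell-\delta)>\ln2$. The rule satisfies $\lambda_s\cdot g_s\ge0$. So (5) provides a constant $c_1>0$, independent of $k$, such that

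$$
\int_0^t\big(\ell-|s-u|\big)\,d\Lambda(s)\le c_1e^{\mu t}\qquad\text{for all }t\ge0,\ u\in\mathbb R. \tag{11}
$$

Fix $T$, and let $t_1$ maximize $e^{-\mu t}\Lambda(t)$ on $[0,T]$. Put $z_0=c_1e^{\mu t_1}/\delta$ and $S=\Lambda(t_1)/z_0$. We bound $S$, and may assume that $S>1$.

For $z\in[z_0,Sz_0]$, choose $u\le t\le t_1$ with $\Lambda(u)=z/2$ and $\Lambda(t)=z$. Let $\psi(p)=[\min\{p,1-p\}]_+$. Integration by parts gives

$$
\int_0^t|s-u|\,d\Lambda(s)=\int_0^u\Lambda(s)\,ds+\int_u^t\big(z-\Lambda(s)\big)ds=z\int_0^{t_1}\psi\big(\Lambda(s)/z\big)\,ds .
$$

The right side of (11) is at most $\delta z$. Hence $\int_0^{t_1}\psi(\Lambda(s)/z)\,ds\ge\ell-\delta$. Integrate this against $dz/z$ over $[z_0,Sz_0]$, and substitute $p=\Lambda(s)/z$:

$$
(\ell-\delta)\ln S\le\int_0^{t_1}\int_0^{\Lambda(s)/z_0}\frac{\psi(p)}{p}\,dp\,ds .
$$

We have $\psi(p)/p\le1$ and $\int_0^\infty\psi(p)\,dp/p=\ln2$. The choice of $t_1$ gives $\Lambda(s)/z_0\le Se^{-\mu(t_1-s)}$. Therefore

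$$
(\ell-\delta)\ln S\le\int_0^\infty\min\{\ln2,\,Se^{-\mu w}\}\,dw\le\frac{\ln2\cdot\ln S+1}{\mu},
$$

where the integral is split at $w=(\ln S)/\mu$. It follows that $\ln S\le1/(\mu(\ell-\delta)-\ln2)$.

Thus $\Lambda(T)\le ce^{\mu T}$, with $c$ independent of $T$ and $k$. Consequently $\int_n^{n+1}|\lambda_t|\,dt\le e^{-\sigma n}\Lambda(n+1)\le ce^{\chi n}$. On $[n,n+1]$ the gain of the rule is at least $k(1+n)^2e^{\chi n}$, so $\mathcal V_\infty\le\sum_{n\ge0}c/(k(1+n)^2)$. ∎

### A.4 The rotating instance

All the lower bounds come from one construction, in which the actions lie on a circle and a target moves around it. On a circle, a multiplier could cancel old weight by placing new weight at the opposite point. To prevent this we add an infeasible *default* action, which wins whenever the accumulated weight is spread out.

Write $X_t=\ell+g_t/\nu$, so that $g_t=\nu(X_t-\ell)$. Put $y_0=\tau+2\varepsilon/\nu+1$.

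**Lemma 2.** Let $Y>0$, $\delta\in(0,1)$ and $\Omega\ge2$. There is a periodic instance with one state and one constraint, whose costs do not depend on $\Omega$, $\eta$ or $\beta$, with the following properties. For every multiplier path, $X_t\ge-y_0$ at all times. For every multiplier path and every $y\le Y$, outside a set of times of upper density at most $\delta$, the inequality $X_t\le y$ implies

$$
\Lambda(t)\ge\Omega e^{\sigma t}\qquad\text{and}\qquad\Lambda(t)\ge(2-\delta)\,\Lambda\big(t-[y+\delta]_+\big). \tag{12}
$$

*Proof.* **Construction.** Set $h=\delta/4$, $B=Y+2\tau+1$ and $D=24B/\delta$. Let $L\ge4(D+1)/\delta$ be a multiple of $h$, and let $\operatorname{dist}$ be the distance on the circle $\mathbb R/L\mathbb Z$. Take $\gamma=0$. There are two actions for each point $v$ of the grid $h\mathbb Z/L\mathbb Z$, and one default action:

| action | reward | cost $C_t$ | critic $\hat Q_{t,1}$ |
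|---|---|---|---|
| safe $v$ | $0$ | $\nu\operatorname{dist}(v,t+\tau)-\xi-\nu h$ | $C_{t-\tau}+\varepsilon$ |
| twin $v$ | $\bar R$ | $\nu\operatorname{dist}(v,t+\tau)-\xi-\nu h+2\varepsilon$ | $C_{t-\tau}-\varepsilon$ |
| default | $2\bar R$ | $\nu B-\xi-\nu h+2\varepsilon$ | $C_{t-\tau}-\varepsilon$ |

The reward critic is exact. The costs are $\nu$-Lipschitz in time, and the safe action nearest to $t+\tau$ has cost at most $-\xi$. So Assumptions 1–3 hold. Every cost is at least $-\xi-\nu h$, which gives $X_t\ge-y_0$.

Define

$$
F_t(v)=\int_{[0,t)}\operatorname{dist}(v,s)\,d\Lambda(s),\qquad m_t=\eta\nu e^{-\sigma t},\qquad\omega_t=\eta\bar R\int_0^te^{-\sigma s}ds .
$$

By (2), up to a common shift, the logits of safe $v$, twin $v$ and the default are respectively

$$
-m_tF_t(v)-\omega_t,\qquad -m_tF_t(v),\qquad -m_tB\Lambda(t)+\omega_t . \tag{13}
$$

Set

$$
\Gamma=\ln\frac{|\mathcal A|(\nu L+2\varepsilon)}{\nu h},\qquad\omega=\Gamma+\max\Big\{\eta\nu B\Omega,\ \frac{6\Gamma B}{\delta h}\Big\},
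$$

and take any $\bar R>\beta\omega$. When $\beta=0$, any $\bar R>0$ qualifies. Then $\omega_t\ge\omega$ for all large $t$. Call a time $t$ *good* if $\omega_t\ge\omega$ and $X_t\le y$.

**Step 1: at a good time, a twin near the target has nearly the largest logit.** Call an action *live* if its probability is at least $e^{-\Gamma}$. Live actions exist because $e^{-\Gamma}\le1/|\mathcal A|$. The logit of a live action is at most $\Gamma$ below any other logit.

The costs have range at most $\nu L+2\varepsilon$, and the actions that are not live have total probability at most $|\mathcal A|e^{-\Gamma}$. So at a good time some live action has cost at most $g_t+\nu h\le\nu(y-\ell+h)$.

This action is not safe, because $\omega_t>\Gamma$. It is not the default either, whose cost is $\nu(B-\ell-\tau-h)$ with $B>y+\tau+2h$. So it is a twin $v$ with $\operatorname{dist}(v,t+\tau)\le y+\tau+2h$. Choose its real representative with

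$$
t-y-2h\le v\le t+y+2\tau+2h .
$$

In particular $|v-t|\le B$.

Comparing its logit with that of the default gives $m_t\big(B\Lambda(t)-F_t(v)\big)\ge\omega-\Gamma$. Hence $m_tB\Lambda(t)\ge\omega-\Gamma$. This proves the first inequality of (12), and it also gives $\Gamma/m_t\le\delta h\Lambda(t)/6$. The same comparison gives $F_t(v)\le B\Lambda(t)$. Using $|v-t|\le B$, and comparing $v$ with any other twin $v'$, we obtain

$$
F_t(t)\le2B\Lambda(t),\qquad F_t(v)-F_t(v')\le\frac{\delta h}{6}\Lambda(t). \tag{14}
$$

**Step 2: at most good times, old weight is negligible.** Call a good time $t$ *regular* if there is a good time $t'$ with $D\le t-t'\le L/4$. In an interval of length $L/4$, every good time that exceeds the infimum of the good times of that interval by more than $D$ is regular. So the good times that are not regular have upper density at most $4D/L\le\delta$.

Let $t$ be regular. The triangle inequality on the circle and (14) give

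$$
D\,\Lambda(t')\le F_{t'}(t')+F_{t'}(t)\le F_{t'}(t')+F_t(t)\le4B\Lambda(t).
$$

Thus $\Lambda(t')\le\delta\Lambda(t)/6$.

**Step 3: nearly half of the weight is recent.** Keep $t$, $t'$ and $v$ as above. Choose a grid point $v'\in[t-y-4h,\ t-y-3h]$, so that $v-v'\ge h$. Put $t''=t-[y+\delta]_+$. Then $t'\le t''\le\min\{v',t\}$.

For $s\in[t',t'')$ we have $s\le v'\le v\le s+L/4+B\le s+L/2$. Hence $\operatorname{dist}(v,s)-\operatorname{dist}(v',s)=v-v'$. For every other $s$ this difference is at least $-(v-v')$. It follows that

$$
F_t(v)-F_t(v')\ge(v-v')\big[2\Lambda(t'')-2\Lambda(t')-\Lambda(t)\big].
$$

By (14), the bracket is at most $\delta\Lambda(t)/6$. With Step 2, this gives $2\Lambda(t'')\le(1+\delta/2)\Lambda(t)$. Since $2/(1+\delta/2)\ge2-\delta$, the second inequality of (12) follows. ∎

Large rewards are not essential. One may set all rewards to zero and use $\lceil e^{\omega}\rceil$ copies of each twin and $\lceil e^{\omega}\rceil^2$ copies of the default. The classes of copies then have the logits (13), with $\omega_t=\ln\lceil e^\omega\rceil$.

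### A.5 The lower bounds

It suffices to prove each bound with an error that tends to zero with the parameter $\delta$ of Lemma 2.

*Proof of Theorem 1(ii).* Take $Y=H$ and $y\in(0,H)$. Put $w=y+\delta$, and let $\delta$ be small enough that $\mu_0=(2-\delta)e^{-\sigma w}>1$. Define

$$
\bar\lambda_t=e^{-\sigma t}\Lambda(t)=\int_0^\infty e^{-\sigma s}\lambda_{t-s}\,ds .
$$

An integral rule satisfies $|\lambda_s-\lambda_{s-w}|\le2b+\alpha Mw$ for all $s$. Hence $|\bar\lambda_t-\bar\lambda_{t-w}|\le c_2:=(2b+\alpha Mw)/\sigma$.

At a time where (12) holds, we have $\bar\lambda_t\ge\Omega$ and $\bar\lambda_t\ge\mu_0(\bar\lambda_t-c_2)$. These inequalities are incompatible if $\Omega>\mu_0c_2/(\mu_0-1)$. We can choose such an $\Omega$ because $M$ does not depend on it.

So $X_t>y$ outside a set of upper density at most $\delta$, and

$$
\liminf_T\frac1T\int_0^TX_t\,dt\ge(1-\delta)y-\delta y_0 .
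$$

Take $y$ close to $H$ and $\delta$ small, and use $g_t=\nu(X_t-\ell)$. ∎

*Proof of Theorem 2(ii).* Take $\Omega=2$ and $Y\ge\ell+1$, with also $Y\ge H$ if $\beta>0$. Fix $y\le Y$, and put $w=[y+\delta]_+$ and $\phi(t)=\ln\max\{1,\Lambda(t)\}$.

The function $\phi$ is nondecreasing and vanishes for $t\le0$. At a time where (12) holds, $\phi(t)-\phi(t-w)\ge\ln(2-\delta)$. On the other hand,

$$
\int_0^T\big(\phi(t)-\phi(t-w)\big)dt\le w\,\phi(T)\le wT(\sigma+\chi_T).
$$

So the fraction $f_T(y)$ of times in $[0,T]$ with $X_t\le y$ satisfies

$$
f_T(y)\le\delta+o(1)+\frac{[y+\delta]_+}{\ln(2-\delta)}\,(\sigma+\chi_T). \tag{15}
$$

(a) If $\mathcal V_T=o(T)$, Markov's inequality gives $f_T(\ell+\delta)\to1$. Then (15) yields

$$
\liminf_T\chi_T\ge\frac{(1-\delta)\ln(2-\delta)}{\ell+2\delta}-\sigma,
$$

and the right side tends to $\chi^\star$ as $\delta\to0$.

(b) If $\chi_T\to0$, the first claim is (15) at $y=\ell$. For the second,

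$$
\frac1T\int_0^TX_t\,dt\ge\frac1T\int_0^T\min\{X_t,H\}\,dt=H-\int_{-y_0}^Hf_T(y)\,dy .
$$

By (15) and Fatou's lemma applied to $1-f_T$, the lower limit of this quantity is at least

$$
H-\delta(H+y_0)-\frac{\sigma(H+\delta)^2}{2\ln(2-\delta)},
$$

which tends to $H/2$ as $\delta\to0$. ∎

*Proof of Corollary 1.* Use Lemma 2 with $\nu=\xi=1$, $\tau=\varepsilon=0$, $Y=3$, $\delta=0.01$, $\Omega=2$ and $\bar R=1/2$. Then $\ell=y_0=1$ and $\sigma=0$. By (15), $g_t>2$ outside a set of upper density at most $0.01$, while $g_t\ge-2$ always. Both claims follow for this instance, which does not depend on $\eta$.

Changing the speed of traversal amounts to rescaling time and $\eta$. Dividing the costs, and hence the margin, by $M$ amounts to rescaling $\lambda$. Neither operation affects the condition $\chi_T\to0$. ∎

### A.6 Return and temperature

*Proof of Proposition 1.* Put $\mathcal E=\nu(H+\tau)+2\varepsilon$ and $p=\mathcal E/\xi<1$. Fix $t$ and let $u=t-H$. In the environment at time $u-\tau$, let $d$ be the mixture of the occupancy measures of an optimal feasible policy and of $\bar\pi_{u-\tau}$, with weights $1-p$ and $p$. Inequality (9) now also applies to the reward, so

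$$
\langle d,\hat A_{s,i}\rangle\le-g_{s,i}+\nu\big(|s-u|-H\big)\quad(i\ge1),
$$

$$
\langle d,\hat A_{s,0}\rangle\ge J^\star_{u-\tau}-2Mp-J_s(\pi_s)-\nu|s-u|-\nu\tau-2\varepsilon .
$$

Write $j_s=J_s(\pi_s)$, extended by zero to $s<0$. Substitute both bounds into (8) and multiply by $\sigma$. As $t\to\infty$,

$$
J^\star_{t-H-\tau}-\mathbb E\,j_{t-W}\le\beta\ln|\mathcal A|+2Mp+\mathcal E-\mathbb E[\lambda_{t-W}\cdot g_{t-W}]+\nu\,\mathbb E\big[|\lambda_{t-W}|(|W-H|-H)\big]+o(1).
$$

Average over $t\in[0,T]$. The multiplier is bounded by Theorem 1(i), and shifting a bounded function by $w$ changes its average by $O(w/T)$. The last expectation therefore has average $O(1/T)$, because $\mathbb E|W-H|=H$. Finally, $\int_0^T\lambda_t\cdot g_t\,dt=\alpha\|q_T\|^2/2\ge0$. ∎

*Proof of Proposition 2.* The critics are bounded, so there is a constant $\Theta$ with $\|\hat Q_{t,0}-\sum_i\lambda_{t,i}\hat Q_{t,i}\|_\infty\le\Theta\beta_t$. The flow then keeps $\|\theta_t\|_\infty\le\Theta$. Hence $0\le U\le2\Theta+\ln|\mathcal A|$ for every $d$.

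Put $2\zeta=\nu\ell-\kappa\ln|\mathcal A|>0$ and $w=\zeta/\nu$. Inequality (7) holds with $\beta_t$ in place of $\beta$. Integrate it over $[t,t+w]$, using (10) with $u=t$:

$$
\int_t^{t+w}\lambda_s\cdot g_s\,ds\le c-\zeta\int_t^{t+w}|\lambda_s|\,ds .
$$

For an integral rule this gives $\|q_{t+w}\|^2-\|q_t\|^2\le c-2\zeta w\|q_t\|$. So $q$ is bounded at the multiples of $w$. Being Lipschitz, it is bounded everywhere. ∎

### A.7 The recursion

*Proof of Proposition 3(i).* On the rotating instance, (6) produces the logits (13) at integer times, with

$$
\Lambda(t)=\sum_{0\le j<t}e^{\sigma(j+1)}\lambda_j,\qquad\omega_n=\eta\bar R\sum_{0\le j<n}e^{-\sigma j}.
$$

This $\omega_n$ is at least its continuous counterpart. The proof of Lemma 2 never uses continuity of $\Lambda$. In Step 2, each interval of length $L/4$ contains at most $D+1$ good integers that are not regular, and $L$ was chosen to allow for this. So Lemma 2 holds at integer times.

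Since $\Lambda(n-w)=\Lambda(n-\lfloor w\rfloor)$, the proofs of Appendix A.5 apply with the integer shift $\lfloor w\rfloor\le w$. In $c_2$, the denominator $\sigma$ becomes $1-e^{-\sigma}$. For Corollary 1 at a speed at most one, rescaling time replaces the integers by a finer grid, and the same counts apply. ∎

*Proof of Proposition 3(ii).* Constants in this proof depend only on the fixed parameters, and we assume $\eta\le1$. The hypothesis $\Delta<0$ implies $2\varepsilon\le\xi\le M$ and $\nu H\le\nu\ell\le M$. In particular $\nu\le c\eta$.

Let $\varrho=e^{-\sigma}$, so that $\pi_{n+1}\propto\pi_n^\varrho e^{\eta Z_n}$. At each state $Z_n$ has mean zero under $\pi_n$. Hölder's inequality and Hoeffding's lemma give

$$
\ln\sum_a\pi_n^\varrho e^{\eta Z_n}\le(1-\varrho)\ln|\mathcal A|+\varrho\ln\sum_a\pi_ne^{\eta Z_n/\varrho}\le(1-\varrho)\ln|\mathcal A|+\frac{\eta^2\|Z_n\|_\infty^2}{2\varrho}.
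$$

Assume inductively that $|\lambda_j|\le\eta^{-1/2}$ for all $j\le n$. Then, for these $j$,

$$
U_{j+1}-\ln|\mathcal A|\le\varrho\big(U_j-\ln|\mathcal A|\big)-\eta\langle d,Z_j\rangle+c\eta .
$$

Let $N=\lfloor W\rfloor$, so that $\Pr(N=k)=(1-\varrho)\varrho^k$. Iterate the last inequality, apply (10) with $u=n-H$, and multiply by $(1-\varrho)/\eta\le\beta$:

$$
\mathbb E[\lambda_{n-N}\cdot g_{n-N}]\le c+\nu\,\mathbb E\big[|\lambda_{n-N}|\,(|N-H|-\ell)\big].
$$

Replacing $|\lambda_{n-N}|$ by $|\lambda_n|$ on the right costs at most $\nu\alpha KM\,\mathbb E[W(W+H+\ell)]$. This is at most $c$, because $\alpha\le r\eta$, $\nu\le c\eta$ and $\mathbb EW=1/(\eta\beta)$. For small $\eta$ we also have $\nu\,\mathbb E(|N-H|-\ell)\le\Delta+\nu\le-\delta/2$.

Now $\|\lambda_{j+1}\|^2-\|\lambda_j\|^2\le2\alpha\lambda_j\cdot g_j+\alpha^2KM^2$. So $E_n=\mathbb E\|\lambda_{n-N}\|^2$ satisfies

$$
E_{n+1}-E_n\le\alpha\big(c-\delta|\lambda_n|\big)\le\alpha\big(c-\delta\sqrt{E_n}\big).
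$$

The second inequality uses $\big|\sqrt{E_n}-\|\lambda_n\|\big|\le\alpha\sqrt{2K}M/\sigma\le c$, which holds at every index.

The drift inequality holds at every earlier index too, and $E_0=0$. Hence $E_{n+1}\le(c/\delta)^2+rc$, and so $|\lambda_{n+1}|\le c$. For small $\eta_0$ this constant is at most $\eta^{-1/2}$, which closes the induction. Finally, $\alpha\sum_{j=m}^{n-1}g_{j,i}\le\lambda_{n,i}$ for all $m\le n$. ∎
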